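# A Short Proof of the Maximum Principle and Second-Order Conditions on the Critical Cone for Normal Minimizers under Mixed Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the theorem of Arutyunov, Karamzin and Pereira on normal minimizers in smooth control problems with endpoint and mixed constraints, with one necessary correction. The assumptions are theirs: the mixed constraints are regular along the minimizer, and the controllability matrix has full rank. We show that the Lagrange multipliers exist, are unique up to scale, satisfy the maximum condition over the closure of the regular control values, and make the second variation non-negative on the critical cone. The published statement asserts non-negativity on a larger cone. We show that this is false and that no non-critical direction can be added in general. The proof rests on one right inverse of the linearized constraints and on the contraction principle.

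**Keywords:** optimal control; mixed constraints; maximum principle; critical cone; normality

## 1. Introduction

This article gives an elementary proof of first- and second-order necessary conditions for a normal minimizer in a smooth control problem with mixed equality and inequality constraints. We write all the constraints as one equation, with a slack variable that *multiplies* the reference value of the mixed constraints. The linearization of this equation has a right inverse which is bounded in the $L_\infty$, $L_1$ and $L_2$ norms at once. The first bound gives feasible variations, the second gives essentially bounded multipliers, and the third extends the second-order condition to square-integrable directions.

The result in question is Theorem 1 of Arutyunov, Karamzin and Pereira [1]. Their proof takes the maximum principle from [2]. It then works with $\varepsilon$-active constraints, perturbed controllability matrices, Robinson's stability theorem and a second-order variational system, and removes $\varepsilon$ by a lemma on limits of preimages under operators. None of these is needed below, and the maximum principle is proved along the way.

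The theorem cannot be proved exactly as printed, because its cone of directions lacks the requirement that the cost should not increase to first order. We give a counterexample and restore this requirement. All hypotheses and all other conclusions are unchanged. We also show that in every discarded direction the printed inequality fails after an increasing change of scale of the cost. The abnormal case, Theorem 2 of [1], is not considered.

Second-order conditions on the critical cone are classical; see [3–7]. Of these works, the closest in their conclusions are [6,7], where the multipliers also satisfy a maximum condition. They treat more general problems by much longer arguments, based on partial relaxation in the case of [7]. Recent proofs of the maximum principle alone under regular mixed constraints use a change of time [8] or penalization [9]. The short proofs [10,11], for problems without mixed constraints, use packets of needle variations. Here the multiplier is given by a formula before any needle is made. One needle therefore suffices, and we need no separation theorem, measurable selection, limit of multipliers or description of $L_\infty^*$.

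Several ingredients have earlier sources. Slack controls go back to Valentine [12]. The matrix (7) is a known way of writing the rank condition, and its use with implicit function arguments is standard; see [3,5,13]. Step 1 of the proof is Lyusternik's argument [14]. For variations by feedback, compare [15]; for solving linearized constraints in several $L_\theta$ norms, [16]; and for truncating critical directions, [7,17]. Our contribution is the arrangement in which Equation (12) and a single right inverse yield the whole theorem.

Section 2 states the problem, and Section 3 recalls the notion of normality. Section 4 contains the theorem and its proof. Section 5 shows why the correction is necessary, and Section 6 concludes.

## 2. Problem Formulation

The setting and the three definitions below are those of [1]. The problem is

$$
\begin{cases}
\text{Minimize} & \varphi(p)\\
\text{subject to} & \dot x(t)=f(x(t),u(t),t)\ \text{ for a.a. } t\in[0,1],\\
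& r(x(t),u(t),t)\in C_r\ \text{ for a.a. } t\in[0,1],\\
& e(p)\in C_e.
\end{cases}\tag{1}
$$

Here $x\in W_{1,1}([0,1];\mathbb R^n)$, $u\in L_\infty([0,1];\mathbb R^m)$ and $p=(x_0,x_1)=(x(0),x(1))$. The mappings $r=(r_1,r_2)$ and $e=(e_1,e_2)$ take values in $\mathbb R^q$ and $\mathbb R^k$, where $q=q_1+q_2$ and $k=k_1+k_2$, and

$$
C_r=(-\infty,0]^{q_1}\times\{0\}^{q_2},\qquad C_e=(-\infty,0]^{k_1}\times\{0\}^{k_2}.
$$

**Hypothesis 1 (H1).** *The data $\varphi,e,f,r$ are of class $C^2$.*

A process $(x,u)$ is *feasible* if it satisfies the constraints in (1), and *optimal* if it has the least cost among the feasible processes. Fix a feasible process $(\bar x,\bar u)$ with endpoints $\bar p$. Derivatives written without arguments, such as $f_x$, $r_u$, $e'$ and $\varphi'$, are evaluated along it. Multipliers are row vectors.

As in [1], we take $e(\bar p)=0$. Inactive endpoint inequalities can be dropped, because all comparison trajectories below tend uniformly to $\bar x$.

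Let $\Gamma$ be the support of the image of Lebesgue measure under $t\mapsto(t,\bar u(t))$. Thus $(t,u)\in\Gamma$ means that $u$ is an essential value of $\bar u$ at $t$. The set $\Gamma$ is compact and contains $(t,\bar u(t))$ for a.a. $t$. An index $j$ is *active* at a point if the component $r^j$ vanishes there.

**Definition 1.** *The process $(\bar x,\bar u)$ is regular if, for every $(t,u)\in\Gamma$, the gradients $r^j_u(\bar x(t),u,t)$ with active $j$ are linearly independent.*

Put $U(x,t)=\{u: r(x,u,t)\in C_r\}$. A point of $U(x,t)$ is *regular* if its active gradients $r^j_u$ are positively linearly independent. As usual, this means that no non-trivial combination of them vanishes when the coefficients with $j\le q_1$ are non-negative. The equivalent Mangasarian–Fromovitz form is that $(r_2)_u$ has rank $q_2$ and some $d\in\ker (r_2)_u$ satisfies $r^j_ud<0$ for all active $j\le q_1$. Let $\Theta(x,t)$ be the closure of the set of regular points.

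For $\lambda=(\lambda^0,\mu)$ with $\mu=(\lambda_1,\lambda_2)$, put

$$
\mathcal H(x,u,\psi,t)=\psi f(x,u,t),\qquad \mathcal L(p,\lambda)=\lambda^0\varphi(p)+\mu e(p).
$$

**Definition 2.** *A triple $(\lambda,\psi,\nu)$, with $\psi$ Lipschitz and $\nu$ essentially bounded, satisfies the maximum principle if $\lambda\ne0$, $\lambda^0\ge0$, $\lambda_1\ge0$, $\nu^j\ge0$ for $j\le q_1$, and*

$$\dot\psi=-\psi f_x+\nu r_x\quad\text{a.e.},\tag{2}$$

$$\psi(0)=\mathcal L_{x_0}(\bar p,\lambda),\qquad \psi(1)=-\mathcal L_{x_1}(\bar p,\lambda),\tag{3}$$

$$\max_{u\in\Theta(\bar x(t),t)}\mathcal H(\bar x(t),u,\psi(t),t)=\mathcal H(\bar x(t),\bar u(t),\psi(t),t)\quad\text{a.e.},\tag{4}$$

$$\psi f_u=\nu r_u\quad\text{a.e.},\tag{5}$$

$$\int_0^1\nu(t)\,r(\bar x(t),\bar u(t),t)\,dt=0.\tag{6}$$

Complementary slackness at the endpoints is automatic, since $e(\bar p)=0$. The set of vectors $\lambda$ occurring in such triples is denoted by $\Lambda$.

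## 3. Normality Condition

Let $(\bar x,\bar u)$ be regular, and define

$$
\Delta(t)=\operatorname{diag} r(\bar x(t),\bar u(t),t),\qquad G(t)=\big(r_u(t),\,-\Delta(t)\big).\tag{7}
$$

The continuous matrix $(r_u,-\operatorname{diag}r)(\bar x(t),u,t)$ has rank $q$ on $\Gamma$. Indeed, a row vector annihilating it is supported on the active indices, so it vanishes by Definition 1. Since $\Gamma$ is compact, the right inverse $G^+=G^*(GG^*)^{-1}$ is essentially bounded. Let $G_1$ consist of its first $m$ rows.

With a *direction* $(\delta x_0,\delta u)\in\mathcal X:=\mathbb R^n\times L_2([0,1];\mathbb R^m)$ we associate $\delta x$, $\delta p$ and $\zeta$ by

$$
\begin{gathered}
\dot{\delta x}=f_x\delta x+f_u\delta u,\qquad \delta x(0)=\delta x_0,\\
\delta p=(\delta x(0),\delta x(1)),\qquad \zeta=r_x\delta x+r_u\delta u.
\end{gathered}\tag{8}
$$

Let $D(t)$ be the diagonal matrix with ones at the indices active at $(\bar x(t),\bar u(t),t)$ and zeros elsewhere. Writing $^+$ for the Moore–Penrose inverse, put

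$$
P=I-(Dr_u)^+Dr_u,\qquad M=(Dr_u)^+Dr_x.
$$

These are the matrices $P$ and $M$ of [1], because $(X^*X)^+X^*=X^+$. From $D\Delta=0$ and $GG^+=I$ we get $Dr_uG_1=D$. Hence $M=(I-P)G_1r_x$ is essentially bounded, and $Dr_uM=Dr_x$. Also, $Dr_uP=0$.

Let $\dot\Phi=(f_x-f_uM)\Phi$ with $\Phi(0)=I$, and set

$$
A=e_{x_0}+e_{x_1}\Phi(1),\qquad B(t)=e_{x_1}\Phi(1)\Phi(t)^{-1}f_u(t),\qquad Q=AA^*+\int_0^1BPB^*\,dt.
$$

**Definition 3.** *A regular process is normal if its controllability matrix $Q$ has rank $k$.*

For $\eta\in\mathbb R^k$, solve (8) with $\delta x_0=A^*\eta$ and the feedback $\delta u=PB^*\eta-M\delta x$. Then $D\zeta=0$, and variation of constants gives $e'\delta p=Q\eta$. Thus, for a normal process,

$$
\text{every } c\in\mathbb R^k \text{ equals } e'\delta p \text{ for some direction with } D\zeta=0.\tag{9}
$$

This is the only use we make of $Q$.

## 4. Main Result

The linearized feasible cone and the *critical cone* are

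$$
\mathcal K=\{(\delta x_0,\delta u)\in\mathcal X:\ e'\delta p\in C_e,\ \ D\zeta\in C_r\text{ a.e.}\},
$$

$$
\mathcal K_0=\{(\delta x_0,\delta u)\in\mathcal K:\ \varphi'\delta p\le0\}.
$$

With $w=(x,u)$ and $\delta w=(\delta x,\delta u)$, the second variation is

$$
\Omega_\lambda[(\delta x_0,\delta u)]^2=\mathcal L_{pp}(\bar p,\lambda)[\delta p]^2+\int_0^1(\nu r_{ww}-\psi f_{ww})[\delta w]^2\,dt.\tag{10}
$$

**Theorem 1.** *Assume (H1), and let $(\bar x,\bar u)$ be optimal and normal in Problem (1). Then $\Lambda\neq\emptyset$ and $\dim\operatorname{span}\Lambda=1$. Every $\lambda\in\Lambda$ determines $(\psi,\nu)$ uniquely, has $\lambda^0>0$, and satisfies*

$$
\Omega_\lambda[(\delta x_0,\delta u)]^2\ge0\qquad\forall\,(\delta x_0,\delta u)\in\mathcal K_0.\tag{11}
$$

We first write the constraints as an equation. For $\theta\in\{1,2,\infty\}$, let

$$
Z_\theta=W_{1,1}^n\times L_\theta^m\times L_\theta^q,\qquad Y_\theta=L_1^n\times L_\theta^q\times\mathbb R^k,
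$$

where superscripts give the number of components. The first factors do not depend on $\theta$. Define $F:Z_\infty\to Y_\infty$ at $z=(x,u,s)$ by

$$
F(z)=\big(\dot x-f(x,u,t),\ \ r(x,u,t)-\Delta s,\ \ e(p)\big).\tag{12}
$$

By (H1) and the embedding $W_{1,1}\subset L_\infty$, the mapping $F$ is of class $C^2$. It vanishes at $\bar z=(\bar x,\bar u,\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$. Its derivative $T=F'(\bar z)$ acts on $h=(\xi,v,\sigma)$ by

$$
Th=\big(\dot\xi-f_x\xi-f_uv,\ \ r_x\xi+r_uv-\Delta\sigma,\ \ e_{x_0}\xi(0)+e_{x_1}\xi(1)\big).
$$

This formula defines a bounded operator $Z_\theta\to Y_\theta$ for each $\theta$. Put

$$
\mathcal C=\{(0,b,c)\in Y_\infty:\ b(t)\in C_r\text{ a.e.},\ c\in C_e\}.
$$

*If $z$ is close to $\bar z$ in $Z_\infty$ and $F(z)\in\mathcal C$, then $(x,u)$ is feasible.* Indeed, $s\ge0$, so $\Delta s\in C_r$ and $r=\Delta s+b\in C_r$.

Next we approximate an arbitrary direction (8) by elements of $Z_\infty$. The measurable function $\sigma=\Delta^+\zeta$ may be unbounded, but it is finite a.e. and satisfies $\zeta-\Delta\sigma=D\zeta$. Let $\chi_i$ be the indicator of the set where $|\delta u|+|\sigma|\le i$, and put

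$$
h_i=(\delta x,\chi_i\delta u,\chi_i\sigma)\in Z_\infty,\qquad y_i=(0,\chi_iD\zeta,e'\delta p)\in Y_\infty.
$$

Direct substitution and dominated convergence give

$$
y_i-Th_i=\big((\chi_i-1)f_u\delta u,\ (\chi_i-1)r_x\delta x,\ 0\big)\to0\quad\text{in }Y_2.\tag{13}
$$

The proof of the theorem needs one lemma.

**Lemma 1.** *If $(\bar x,\bar u)$ is normal, there is a linear operator $S:Y_1\to Z_1$ with $TS=I$ which maps $Y_\theta$ boundedly into $Z_\theta$ for $\theta=1,2,\infty$.*

**Proof.** For $y=(a,b,c)$, define $S_0y=(\xi,v,\sigma)$ by

$$
\dot\xi=f_x\xi+f_uG_1(b-r_x\xi)+a,\qquad \xi(0)=0,\qquad (v,\sigma)=G^+(b-r_x\xi).
$$

Gronwall's inequality bounds $\|\xi\|_{W_{1,1}}$ by a multiple of $\|a\|_{L_1}+\|b\|_{L_1}$. Hence $S_0:Y_\theta\to Z_\theta$ is bounded for each $\theta$. The first two components of $TS_0y$ are $a$ and $b$. So $I-TS_0$ takes values in the finite-dimensional space $E=\{0\}\times\{0\}\times\mathbb R^k$.

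Let $y=(0,0,c)\in E$. Apply (13) to the direction given by (9), for which $y_i=y$. The elements

$$
T\big(h_i+S_0(y-Th_i)\big)=y-(I-TS_0)(y-Th_i)
$$

lie in $E\cap TZ_\infty$ and converge to $y$. A subspace of $E$ is closed, so $E\subseteq TZ_\infty$. Choose a linear map $S_1:E\to Z_\infty$ with $TS_1=I$ on $E$. Then $S=S_0+S_1(I-TS_0)$ has the required properties. $\square$

**Proof of Theorem 1.** We use the contraction principle in the following form. For small $\tau>0$, let $\Psi_\tau$ be $C^1$ maps from a fixed neighbourhood of zero in $Y_\infty$ into $Y_\infty$. Suppose that $\Psi_\tau(0)\to0$ and $\|\Psi_\tau'(y)-I\|\to0$ as $(\tau,y)\to(0,0)$. For small $\tau$, the map $y\mapsto y-\Psi_\tau(y)$ is then a $\frac12$-contraction of the ball $\|y\|\le2\|\Psi_\tau(0)\|$ into itself. Therefore

$$
\Psi_\tau\ \text{ has a zero of norm at most }\ 2\|\Psi_\tau(0)\|.\tag{14}
$$

STEP 1. *Feasible curves.* Let $h\in Z_\infty$ and $Th\in\mathcal C$. Apply (14) to

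$$
\Psi_\tau(y)=F(\bar z+\tau h+Sy)-\tau Th.
$$

Since $\Psi_\tau(0)=o(\tau)$, we obtain points of $Z_\infty$ with

$$
z_\tau=\bar z+\tau h+o(\tau),\qquad F(z_\tau)=\tau Th\in\mathcal C.\tag{15}
$$

They give feasible processes, so their endpoints satisfy $\varphi(p_\tau)\ge\varphi(\bar p)$. Put $\ell h=\varphi_{x_0}\xi(0)+\varphi_{x_1}\xi(1)$. We have shown that $\ell h\ge0$ whenever $h\in Z_\infty$ and $Th\in\mathcal C$. In particular, $\ell$ vanishes on $Z_\infty\cap\ker T$.

STEP 2. *The multipliers.* Define $\pi=-\ell S$. This functional is bounded on $Y_1$, so

$$
\pi(a,b,c)=\int_0^1(\psi a+\nu b)\,dt+\mu c
$$

for some essentially bounded $\psi,\nu$ and some vector $\mu=(\lambda_1,\lambda_2)$. By Step 1, $\pi\le0$ on $\mathcal C$. This means that $\lambda_1\ge0$ and $\nu^j\ge0$ for $j\le q_1$.

For $h\in Z_\infty$ we have $h-STh\in Z_\infty\cap\ker T$. Thus, with $\lambda^0=1$,

$$
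\lambda^0\ell h+\pi Th=0\tag{16}
$$

for all $h\in Z_\infty$, and by density for all $h\in Z_1$. With $\lambda=(\lambda^0,\mu)$, the left side equals

$$
\mathcal L_{x_0}\xi(0)+\mathcal L_{x_1}\xi(1)+\int_0^1\big[\psi\dot\xi+(\nu r_x-\psi f_x)\xi+(\nu r_u-\psi f_u)v-\nu\Delta\sigma\big]\,dt.
$$

Vary $\xi$, $v$ and $\sigma$ separately. By the du Bois-Reymond lemma and integration by parts, (16) holds for all $h$ if and only if $\psi$ has a Lipschitz representative, (2), (3) and (5) hold, and $\nu\Delta=0$ a.e. Given the signs of $\nu$, the last equality is equivalent to (6). So $((1,\mu),\psi,\nu)$ meets every requirement of Definition 2 except possibly (4).

Conversely, take any triple satisfying the maximum principle, with cost multiplier $\tilde\lambda^0$ and associated functional $\tilde\pi$. By the same equivalence it satisfies (16), and substituting $h=Sy$ gives $\tilde\pi=\tilde\lambda^0\pi$. Since $\tilde\lambda\ne0$, the triple is a positive multiple of ours.

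It remains to prove (4) and (11) for $\lambda=(1,\mu)$. For both we use the $C^2$ function

$$
\mathcal J(z)=\varphi(p)+\pi F(z)
$$

on $Z_\infty$. It satisfies $\mathcal J(\bar z)=\varphi(\bar p)$ and, by (16), $\mathcal J'(\bar z)=0$.

STEP 3. *The maximum condition.* Let $t_*\in(0,1)$ be a Lebesgue point of $t\mapsto\mathcal H(\bar x(t),\bar u(t),\psi(t),t)$, and put $x_*=\bar x(t_*)$. Call $u_*\in U(x_*,t_*)$ *strict* if, at $(x_*,u_*,t_*)$, all components of $r_1$ are negative and $(r_2)_u$ has rank $q_2$. Strict points are dense in $\Theta(x_*,t_*)$. To see this, move from a regular point along a curve in the manifold $\{u:r_2(x_*,u,t_*)=0\}$ whose initial velocity is the Mangasarian–Fromovitz vector $d$.

Fix a strict point $u_*$. The finite-dimensional implicit function theorem gives a $C^1$ map $V$ near $(x_*,t_*)$ with $V(x_*,t_*)=u_*$ and $V(x,t)\in U(x,t)$. Define

$$
g_\tau(z)=\Big(1_{[t_*,t_*+\tau]}\big(f(x,V(x,t),t)-f(x,u,t)\big),\ 0,\ 0\Big)\in Y_\infty.
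$$

For small $\tau$, this is a $C^1$ map on a fixed neighbourhood of $\bar z$. Both $g_\tau$ and $g_\tau'$ are uniformly $O(\tau)$ there, because the first factor of $Y_\infty$ carries the $L_1$ norm. Applying (14) to $\Psi_\tau(y)=(F-g_\tau)(\bar z+Sy)$, we find

$$
z_\tau=(x_\tau,u_\tau,s_\tau)=\bar z+O(\tau),\qquad F(z_\tau)=g_\tau(z_\tau).
$$

Replace $u_\tau(t)$ by $V(x_\tau(t),t)$ on $[t_*,t_*+\tau]$. The resulting control generates $x_\tau$, and $e(p_\tau)=0$. The mixed constraints hold on this interval by the choice of $V$, and elsewhere because $r=\Delta s_\tau\in C_r$. Optimality therefore gives

$$
0\le\varphi(p_\tau)-\varphi(\bar p)=\mathcal J(z_\tau)-\mathcal J(\bar z)-\pi g_\tau(z_\tau)=-\pi g_\tau(\bar z)+O(\tau^2).
$$

Dividing by $\tau$ and letting $\tau\to0$, we obtain

$$
\mathcal H(x_*,u_*,\psi(t_*),t_*)\le\mathcal H(x_*,\bar u(t_*),\psi(t_*),t_*).
$$

By density, this holds for all $u_*\in\Theta(x_*,t_*)$. Definition 1 gives $\bar u(t)\in\Theta(\bar x(t),t)$ a.e., so (4) follows.

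STEP 4. *The second-order condition.* Take a direction in $\mathcal K_0$. We have $\nu=\nu D$, since $\nu\Delta=0$. Hence (16) with $h=(\delta x,\delta u,0)$ reads

$$
-\varphi'\delta p=\int_0^1\nu D\zeta\,dt+\mu e'\delta p.
$$

The left side is non-negative, while $\nu D\zeta\le0$ a.e. and $\mu e'\delta p\le0$. Thus $\nu D\zeta=0$ a.e. and $\mu e'\delta p=0$. The elements $y_i$ in (13) therefore satisfy $y_i\in\mathcal C$ and $\pi y_i=0$.

Put $\hat h_i=h_i+S(y_i-Th_i)\in Z_\infty$, so that $T\hat h_i=y_i$. For fixed $i$, take the curve (15) with $h=\hat h_i$. Along it, $\pi F(z_\tau)=\tau\pi y_i=0$, and so

$$
0\le\varphi(p_\tau)-\varphi(\bar p)=\mathcal J(z_\tau)-\mathcal J(\bar z)=\tfrac12\tau^2\mathcal J''(\bar z)[\hat h_i]^2+o(\tau^2).
$$

Hence $\mathcal J''(\bar z)[\hat h_i]^2\ge0$.

The value $\mathcal J''(\bar z)[(\xi,v,\sigma)]^2$ is the right side of (10) with $(\xi,v)$ in place of $(\delta x,\delta u)$. It does not depend on $\sigma$ and is continuous in $(\xi,v)\in W_{1,1}^n\times L_2^m$. By (13) and Lemma 1 with $\theta=2$, the first two components of $\hat h_i$ converge to $(\delta x,\delta u)$ in this space. Letting $i\to\infty$ proves (11). $\square$

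## 5. Non-Critical Directions

In [1], inequality (11) is stated on $\mathcal K$. By the first displayed identity in Step 4, which holds for every direction, $\mathcal K=\mathcal K_0$ whenever the multipliers of all inequality constraints vanish. Theorem 1 then gives the printed statement verbatim. In general, however, that statement is false.

**Example 1.** Let $n=m=1$, and consider

$$
\text{Minimize }\ 1-\exp(-x_1)\quad\text{subject to}\quad \dot x=u,\quad x_0=0,\quad -u\le0.
$$

Every feasible process has $x_1\ge0$, so $(\bar x,\bar u)=(0,0)$ is optimal. It is normal, since $r_u=-1$ and $Q=1$. Up to a positive factor, the multipliers are $\lambda^0=1$, $\lambda_2=-1$, $\psi\equiv-1$ and $\nu\equiv1$. The direction $\delta x_0=0$, $\delta u\equiv1$ belongs to $\mathcal K$, but

$$
\Omega_\lambda[(0,1)]^2=-\delta x(1)^2=-1.
$$

The step that fails in [1] is its inequality (17), which asserts that $\mathcal L+\int\nu r\,dt$ is non-negative along the feasible variations. The constraint terms in this sum can be negative. Along $u\equiv\tau$ in the example, the sum equals $1-\exp(-\tau)-\tau<0$.

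The same obstruction arises in every problem and in every non-critical direction.

**Proposition 1.** *Under the assumptions of Theorem 1, let $(\delta x_0,\delta u)\in\mathcal K\setminus\mathcal K_0$. There is a smooth, strictly increasing function $\gamma$ such that replacing $\varphi$ by $\gamma\circ\varphi$ preserves the optimal processes, normality, both cones and the multipliers, and makes $\Omega_\lambda[(\delta x_0,\delta u)]^2<0$ for all $\lambda\in\Lambda$.*

**Proof.** For $\kappa>0$, take

$$
\gamma(\alpha)=\kappa^{-1}\big(1-\exp(-\kappa(\alpha-\varphi(\bar p)))\big).
$$

The constraints, the ordering of processes by cost and the gradient of the cost at $\bar p$ are unchanged. Hence so are all the listed objects. The value of $\Omega_\lambda$ decreases by $\kappa\lambda^0(\varphi'\delta p)^2$. Since $\Lambda$ is a ray, $\lambda^0>0$ and $\varphi'\delta p>0$, any sufficiently large $\kappa$ will do. $\square$

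## 6. Conclusions

For a normal minimizer of Problem (1) with $C^2$ data, the multiplier is given by the formula $\pi=-\ell S$, where $S$ is the right inverse from Lemma 1. Two applications of the contraction principle then give the maximum principle and the second-order condition on the critical cone. Regularity of the mixed constraints is assumed only along the minimizer. By Proposition 1, the critical cone cannot be enlarged within $\mathcal K$ under these hypotheses.
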